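\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort,compress]{cite}

\theoremstyle{remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nin}[1]{|#1|_{\mathrm{in}}}
\newcommand{\nout}[1]{|#1|_{\mathrm{out}}}

\begin{document}

\title{\LARGE Linear Average Consensus on Strongly Connected Digraphs:\\
Identifiers Replace Global Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The surplus-based algorithm of Cai and Ishii computes the average on a
strongly connected digraph when its gain lies below a threshold that depends
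on the whole network. We remove this dependence for agents that carry distinct
positive integer identifiers. Each agent rescales its own weights and fixes
its own gain by an explicit formula involving only those weights and its
identifier. The algorithm stays linear and time-invariant, with two scalars
per agent, and it achieves average consensus on every strongly connected
digraph of every size. A gossip version, in which agents know the activation
rates of their own edges and forward a fraction of their surplus, converges in
mean square and almost surely. The rule is slow: in the synchronous case, with
identifiers $1,\ldots,n$ and evenly divided weights, its worst-case
accumulated error is $n^{\Theta(n)}$. We show that, when surplus is divided
according to local identifiers, even global tuning can improve only the
constant in this exponent. We also show that no common gain serves all
networks if each agent's weights depend only on its identifier and degrees.
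\end{abstract}

\section{Introduction}

This paper concerns the tuning of linear algorithms for \emph{average
consensus}, in which agents connected by one-way links must all learn the mean
of their initial values. We show that agents with distinct identifiers can fix
their coefficients separately, once and for all, so that the mean is computed
on whatever strongly connected network they form. No agent needs a bound on
the size, the diameter, or the spectral gap of that network.

The classical synchronous and gossip algorithms require a balanced digraph
\cite{OM04} or an undirected graph \cite{BGPS06}. Cai and Ishii \cite{CI12}
lifted these requirements by giving each agent a second variable, the
\emph{surplus}, which is fed back into the state with a gain $\epsilon$. Their
main theorem says that, for sufficiently small $\epsilon>0$, averaging takes
place exactly when the digraph is strongly connected. They proved a
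corresponding theorem for gossip. How small $\epsilon$ must be depends on the
entire network, and they suggest that a safe value be computed offline and
announced to all agents.

Later work on linear algorithms has kept a condition of this kind. Kawamura,
Cai, and Ye \cite{KCY18} found a tight threshold for a continuous-time version
on balanced digraphs. Wu and Rabbat \cite{WR13} proved convergence of a
broadcast gossip version for small gains. The related AB and push-pull methods
\cite{XK18,PSXN21,LLY25} also have network-dependent step size bounds. They
permit different agents to use different step sizes \cite{PSXN21}, but the
largest one must still be below such a bound. Makridis and Charalambous
\cite{MC25}, who study delays, note that choosing the surplus gain takes
global knowledge, and ask how nodes could choose their own gains with
guaranteed convergence. Global tuning can be avoided by giving up linearity,
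as in the push-sum method \cite{KDG03,BBTTV10}, which divides one variable by
another, and in the later algorithm of Cai and Ishii \cite{CI14}, which
switches according to the state. For linear dynamics, fixed gains are known to
lose stability on growing networks in related second-order problems
\cite{TBS23}.

Our main contribution is to reverse the order of the quantifiers in the
theorem of \cite{CI12}. There, each network has some gain that works. Here,
one local formula works for all networks (Theorem~\ref{thm:sync}). The
iteration is that of \cite{CI12} with agent-dependent gains. Each agent may
divide its weights among its neighbors in any positive proportions, and the
formula prescribes only their totals and a range for the gain. Identifiers are
used in this initial choice and are never transmitted. To our knowledge, this
is the first guarantee for a linear time-invariant surplus iteration on
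general digraphs that involves no global quantity. It answers the question of
\cite{MC25} for delay-free networks whose agents have identifiers and may
rescale their weights. Theorem~\ref{thm:gossip} gives the gossip counterpart.

The idea is to make agents with larger identifiers much slower. At any given
frequency only the faster agents then take part in the feedback loop, and a
random walk leaves the set of these agents in a number of steps that can be
bounded without reference to the rest of the network. Stabilization by
separated time scales goes back to Fisher and Fuller \cite{FF58}, whose scales
depend on the matrix to be stabilized. Our task is to obtain estimates that
hold for all digraphs at once. We use standard Markov chain identities
\cite{KS60} and, for gossip, the principle of treating random coefficients as
noise in a feedback loop \cite{WB71}. The resulting coefficients are extremely
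small. Our results establish what is possible without global information, and
we do not propose the formula as a fast method.

Section~\ref{sec:problem} states the problems. Sections~\ref{sec:sync} and
\ref{sec:async} treat synchronous and asynchronous networks.
Section~\ref{sec:special} gives a polynomial rule for Eulerian digraphs and
uses two other families to prove limits on local tuning.
Section~\ref{sec:concl} concludes.

\emph{Notation.} We write $\one$ for the all-ones vector, $f_i$ for the $i$th
standard basis vector, $\iota$ for $\sqrt{-1}$, and $\mathbb E$ for
expectation. The symbols $\|\cdot\|_p$ stand for vector norms and the matrix
norms they induce. For $x\in\mathbb C^n$, let $\osc(x):=\max_{i,j}|x_i-x_j|$.

\section{Problem Formulation}\label{sec:problem}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph without selfloops on
$\mathcal V=\{1,\ldots,n\}$, $n\ge2$. An edge $(j,i)$ lets agent $j$ send to
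agent $i$. The in-neighbors and out-neighbors of $i$ form the sets
$\mathcal N_i^+$ and $\mathcal N_i^-$. Agent $i$ knows its own incoming and
outgoing edges and an \emph{identifier} $\id_i$. The identifiers are distinct
positive integers, not necessarily consecutive. The indices $1,\ldots,n$ serve
only for the analysis.

Each agent holds a real state $x_i(k)$ and a real surplus $s_i(k)$, with
$s(0)=0$. Put $x_a:=\one^Tx(0)/n$, and define the error
\[
e(k):=\big(x(k)-x_a\one,\ s(k)\big)\in\mathbb R^{2n}.
\]

\begin{defn}
A deterministic algorithm achieves \emph{average consensus} if $e(k)\to0$ for
every $x(0)$. A randomized algorithm achieves it \emph{in mean square} if
$\mathbb E\|e(k)\|_2^2\to0$ for every $x(0)$, and \emph{almost surely} if
$e(k)\to0$ with probability one for every $x(0)$.
\end{defn}

In a synchronous network, all edges are used at every time step.

\noindent\emph{Problem} 1. Find a rule by which each agent chooses constant
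coefficients for the linear surplus iteration from its own data, so that
average consensus holds on every strongly connected digraph.

In an asynchronous network, each edge $(j,i)$ has an independent Poisson clock
whose rate $r_{ji}>0$ is known to its two endpoints. The index $k$ counts the
ticks of all clocks. Thus the activated edges are i.i.d., and $(j,i)$ has
probability $r_{ji}/r$, where $r$ is the sum of the rates. Every positive
distribution on $\mathcal E$ arises in this way. The agents do not know $r$.

\noindent\emph{Problem} 2. Find such a rule for a linear gossip iteration,
with convergence in mean square and almost surely.

\section{Local Tuning in Synchronous Networks}\label{sec:sync}

\subsection{Algorithm Description}

We take the iteration of \cite{CI12} and give each agent its own gain
$\epsilon_i\ge0$:
\begin{equation}\label{eq:alg}
\begin{aligned}
x_i(k+1)&=x_i(k)+\sum_{j\in\mathcal N_i^+}a_{ij}\big(x_j(k)-x_i(k)\big)
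          +\epsilon_is_i(k),\\
s_i(k+1)&=(1-b_i)s_i(k)+\sum_{j\in\mathcal N_i^+}b_{ji}s_j(k)
          -\big(x_i(k+1)-x_i(k)\big).
\end{aligned}
\end{equation}
The updating weight $a_{ij}$ is positive for $j\in\mathcal N_i^+$, the sending
weight $b_{ij}$ is positive for $j\in\mathcal N_i^-$, and all other weights are
zero. The totals $a_i:=\sum_ja_{ij}$ and $b_i:=\sum_jb_{ij}$ are less than
one. These are the assumptions of \cite{CI12}, and they are in force
throughout.

Write $a_{ij}=a_iP_{ij}$ and $b_{ij}=b_iQ_{ij}$. We call $P_{ij}$ and $Q_{ij}$
the \emph{proportions} of agent $i$. If $\mathcal G$ is strongly connected,
then $P$ and $Q$ are irreducible row stochastic matrices, and we refer to
their Markov chains as the two \emph{walks}. Set
\begin{gather*}
D_a:=\diag(a_i),\qquad D_b:=\diag(b_i),\qquad E:=\diag(\epsilon_i),\\
L:=D_a(I-P),\qquad K:=(I-Q^T)D_b .
\end{gather*}
Then (\ref{eq:alg}) gives
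\[
e(k+1)=(I+A)e(k),\qquad
A:=\begin{bmatrix}-L&E\\ L&-K-E\end{bmatrix}.
\]
The error stays in the $A$-invariant subspace
$\mathcal Z:=\{(x,s)\in\mathbb C^{2n}:\one^T(x+s)=0\}$.

Our rule is the following. Agent $i$ starts from arbitrary positive
proportions and picks an integer $\ell_i$, its \emph{level}, such that
\begin{equation}\label{eq:level}
\ell_i\ge\id_i,\qquad
\ell_i\ge\frac{P_{ij}}{P_{ij'}}\ \ (j,j'\in\mathcal N_i^+),\qquad
\ell_i\ge\frac{Q_{ij}}{Q_{ij'}}\ \ (j,j'\in\mathcal N_i^-).
\end{equation}
It then picks any $\eta_i\in[0,1]$ and sets
\begin{equation}\label{eq:rule}
h_i:=(\ell_i+1)^{-50\ell_i},\qquad a_{ij}:=h_iP_{ij},\qquad
b_{ij}:=h_iQ_{ij},\qquad \epsilon_i:=\eta_ih_i^2 .
\end{equation}
The constant $50$ has not been optimized.

\begin{exmp}\label{ex:even}
With equal proportions one may take $\ell_i=\id_i$ and $\eta_i=1$. Agent $i$
then divides the amount $h_is_i$ evenly among its out-neighbors and adds
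$h_i(\bar x_i-x_i+h_is_i)$ to its state, where $\bar x_i$ is the mean state of
its in-neighbors. The number $h_i$ can be built into the agent before any
network exists.
\end{exmp}

\subsection{Convergence Result}

\begin{thm}\label{thm:sync}
Let agents with distinct identifiers follow (\ref{eq:level}) and
(\ref{eq:rule}), and suppose that $\eta:=\max_i\eta_i>0$. Then algorithm
(\ref{eq:alg}) achieves average consensus if and only if $\mathcal G$ is
strongly connected. In that case
\begin{equation}\label{eq:rate}
\|e(k)\|_\infty\le C\,(1-1/C)^k\,\|e(0)\|_\infty\qquad(k\ge0),
\end{equation}
where $C=(N+1)^{120N}/\eta$ and $N:=\max_i\ell_i$.
\end{thm}

The largest gain need not shrink as the network grows. An agent of level $1$
may keep the same gain in networks whose hitting times tend to infinity. For
this reason we do not treat $E$ as a small perturbation in norm, as is done in
\cite{CI12}. We use instead a criterion that weighs the speed of each agent
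against the time needed to escape from the faster agents.

The criterion applies to arbitrary weights on a strongly connected digraph.
Put $h_i:=\max\{a_i,b_i\}$, which agrees with (\ref{eq:rule}), and number the
agents so that $h_1\ge\cdots\ge h_n$. For $1\le m<n$, let $\tau_m-1$ be the
largest mean number of steps that either walk needs to leave $\{1,\ldots,m\}$.
Let $\tau_n-1$ be the largest mean number of steps that either walk needs to
go from one node to another. With $\tau_0:=1$ and $T:=\tau_n$, we have
$\tau_0<2=\tau_1\le\cdots\le\tau_n$. Finally, let
\[
\underline h:=\min_i\min\{a_i,b_i\},\qquad
\kappa:=\frac{h_n}{\underline h\sqrt{1-h_n}}\ge1,\qquad
\Gamma:=\kappa^4\sum_{i=1}^n i\,h_i\,\tau_i^6 .
\]

\begin{prop}\label{prop:crit}
Let $\mathcal G$ be strongly connected. Write $\epsilon_i=\eta_ia_ib_i$ and
$\eta:=\max_i\eta_i$. If
\begin{equation}\label{eq:crit}
0<\eta\le\frac1{500\,\Gamma},
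\end{equation}
then algorithm (\ref{eq:alg}) satisfies (\ref{eq:rate}) with
$C=2000\,\kappa^4T^6/(\eta\underline h^2)$.
\end{prop}

In particular, every common gain $0<\epsilon\le\underline h^2/(500\Gamma)$
works, so the proposition contains the sufficiency part of
\cite[Theorem~1]{CI12}. We do not claim that this bound is sharp for a given
network. What matters here is that $\Gamma$ can be kept bounded over all
networks by local choices.

\subsection{Proof of Theorem~\ref{thm:sync}}

We derive the theorem from Proposition~\ref{prop:crit} and the following
estimate, which does not depend on the agents outside the set considered.

\begin{lem}\label{lem:escape}
Let $\mathcal G$ be strongly connected and let $\ell\ge1$ be an integer.
Suppose that $\mathcal U\subsetneq\mathcal V$ has at most $\ell$ agents, each
of level at most $\ell$. From any starting node, either walk leaves
$\mathcal U$ after at most $(\ell+1)^{2\ell}-1$ steps on average.
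\end{lem}

\begin{proof}
Call a step from $i\in\mathcal U$ good if it reduces the least number of steps
needed to leave $\mathcal U$. At least one good step is available. Every step
that is not good ends in $\mathcal U\setminus\{i\}$, so there are at most
$\ell-1$ such steps. By (\ref{eq:level}), the next step is good with
probability at least $1/(1+\ell(\ell-1))\ge\ell^{-2}$. The walk cannot make
$\ell$ consecutive good steps and remain in $\mathcal U$. Its mean exit time is
therefore at most the mean waiting time for $\ell$ consecutive successes in
independent trials with success probability $\ell^{-2}$. That waiting time is
$\sum_{p=1}^{\ell}\ell^{2p}\le(\ell^2+1)^\ell-1\le(\ell+1)^{2\ell}-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sync}]
(Necessity) We argue as in \cite{CI12}. If $\mathcal G$ is not strongly
connected, some nonempty proper subset of $\mathcal V$ has no incoming edge.
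Start with state $0$ on this subset and $1$ elsewhere. States and surpluses on
the subset remain zero, although $x_a>0$.

(Sufficiency) In our numbering $\ell_1\le\cdots\le\ell_n=N$. One of the first
$i$ agents has identifier at least $i$, so $\ell_i\ge i$. Apply
Lemma~\ref{lem:escape} to $\{1,\ldots,i\}$ when $i<n$, and to the complements
of single nodes when $i=n$. This gives $\tau_i\le(\ell_i+1)^{2\ell_i}$ for all
$i$. The sequence $\ell(\ell+1)^{-26\ell}$ is decreasing, and
$\kappa^2=1/(1-h_n)$ with $h_n\le2^{-50}$. Hence
\begin{equation}\label{eq:sum}
\Gamma\le\kappa^8\sum_{i=1}^n i\,\ell_i\,h_i\,\tau_i^{12}
\le\kappa^8\sum_{i=1}^\infty i^2(i+1)^{-26i}\le2\cdot10^{-8}.
\end{equation}
Since $0<\eta\le1$, condition (\ref{eq:crit}) holds. The constant in
Proposition~\ref{prop:crit} is at most $2001(N+1)^{112N}/\eta$, which is less
than $(N+1)^{120N}/\eta$ because $N\ge2$. Increasing $C$ preserves
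(\ref{eq:rate}).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:crit}}

Assume the hypotheses of the proposition. We shall bound $(zI-A)^{-1}$ on
$\mathcal Z$ for all $z$ with $|1+z|\ge1$. This condition is equivalent to
\begin{equation}\label{eq:region}
2\operatorname{Re}z\ge-|z|^2 .
\end{equation}
For $z\ne0$ satisfying (\ref{eq:region}), define
\[
G_a:=(zD_a^{-1}+I-P)^{-1},\qquad G_b:=(zD_b^{-1}+I-Q^T)^{-1},\qquad
H:=\eta z\,G_bG_a .
\]
The inverses exist because $I-L$ and $I-K^T$ are irreducible stochastic
matrices with positive diagonals. Replacing $(D_a,P)$ by $(D_b,Q)$ turns $G_a$
into $G_b^T$, so each estimate for $G_a$ has a counterpart for $G_b$. Put
\[
m(z):=\operatorname{card}\{i:3h_i>|z|\},\qquad t_*:=T/\underline h .
\]
We first show that the loop matrix $H$ is a contraction away from $z=0$.

\begin{lem}\label{lem:outer}
Let $z$ satisfy (\ref{eq:region}) and $|z|\ge1/(2t_*)$, and let $m=m(z)$. Then
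$\|G_a\|_\infty$ and $\|G_b\|_1$ are at most $9\kappa^2\tau_m^3$, and
$\|Hu\|_1\le\frac12\|u\|_\infty$ for every $u\in\mathbb C^n$.
\end{lem}

\begin{proof}
Let $x=G_au$, $X=\|x\|_\infty$, $U=\|u\|_\infty$, and $d_i=1+z/a_i$. Then
$d_ix_i=(Px)_i+u_i$, and (\ref{eq:region}) gives
\begin{equation}\label{eq:d}
|d_i|^2\ge1+(1-a_i)|z|^2/a_i^2\ge1 .
\end{equation}
Suppose that, for some $p<n$, we have $|d_i|\ge\delta>1$ whenever $i>p$. Then
$|x_i|\le(X+U)/\delta$ for $i>p$, while $|x_i|\le\sum_jP_{ij}|x_j|+U$ for
$i\le p$. Iterating the latter inequality until the walk leaves
$\{1,\ldots,p\}$ yields $X\le(X+U)/\delta+(\tau_p-1)U$. Equivalently,
\begin{equation}\label{eq:kill}
X+U\le\frac{\delta}{\delta-1}\,\tau_pU .
\end{equation}

Case 1: $m<n$. For $i>m$ we have $|z|\ge3a_i$, so we may take $p=m$ and
$\delta=2$. Thus $X+U\le2\tau_mU$, and both $\|G_a\|_\infty$ and $\|G_b\|_1$
are at most $2\tau_m$. For $i\le m$, the bound $|z|<3h_m$ gives
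$|zx_i|\le6h_m\tau_mU$. For $i>m$, the identity $zx_i=a_i((Px)_i-x_i+u_i)$
gives $|zx_i|\le4h_i\tau_mU$. Consequently
\[
\|Hu\|_1\le2\eta\tau_m^2\Big(6mh_m+4\sum_{i>m}h_i\Big)U\le12\eta\Gamma U,
\]
where the term $6mh_m$ is absent if $m=0$.

Case 2: $m=n$. The function $(1-a)/a^2$ decreases on $(0,1)$. By (\ref{eq:d})
and $|z|\ge\underline h/(2T)$, we may take $p=n-1$ and
$\delta^2=1+1/(4\kappa^2T^2)\le17/16$. Then
$\delta/(\delta-1)=4\kappa^2T^2\delta(\delta+1)\le9\kappa^2T^2$. So
(\ref{eq:kill}) bounds $\|G_a\|_\infty$ and $\|G_b\|_1$ by $9\kappa^2T^3$.
Since $|z|<3h_n$,
\[
\|Hu\|_1\le3\eta nh_n(9\kappa^2T^3)^2U\le243\eta\Gamma U .
\]
In both cases (\ref{eq:crit}) completes the proof.
\end{proof}

At $z=0$ the matrices $G_a$ and $G_b$ have poles, which we now separate. Let
$\nu$ and $\mu$ be the stationary distributions of $P$ and $Q$, and set
$\alpha:=\sum_i\nu_i/a_i$ and $\beta:=\sum_i\mu_i/b_i$. The mean return times
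$1/\nu_i$ and $1/\mu_i$ are at most $T$. Therefore
\begin{equation}\label{eq:kac}
\nu_i,\ \mu_i\ge\frac1T,\qquad \frac1\alpha,\ \frac1\beta\le Th_n,\qquad
\frac{t_*}\alpha,\ \frac{t_*}\beta\le\kappa T^2 .
\end{equation}

\begin{lem}\label{lem:inner}
Let $z$ satisfy (\ref{eq:region}) and $0<|z|\le1/(2t_*)$. Then
\[
(G_a)_{ij}=\frac{\nu_j}{\alpha}\Big(\frac1z+\rho_{ij}\Big),\qquad
(G_b)_{ij}=\frac{\mu_i}{\beta}\Big(\frac1z+\rho'_{ij}\Big),\qquad
|\rho_{ij}|,\ |\rho'_{ij}|\le2t_* .
\]
\end{lem}

\begin{proof}
The chain $I-L$ follows the $P$-walk, staying at node $i$ for $1/a_i$ steps on
average. Its stationary distribution is $\pi_j=\nu_j/(\alpha a_j)$, and its
mean hitting times are at most $t_*$. Let $\Pi=\one\pi^T$ and
$Z=\sum_{k\ge0}((I-L)^k-\Pi)$, so that $LZ=I-\Pi$ and $\pi^TZ=0$.

Fix $j$. The vector $g_i=(Z_{jj}-Z_{ij})/\pi_j$ satisfies $g_j=0$ and
$(Lg)_i=1$ for $i\ne j$. It is thus the vector of mean hitting times of $j$
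(cf.\ \cite{KS60}). Hence the entries in column $j$ of $Z$ differ by at most
$\pi_jt_*$. Their $\pi$-average is zero, so $|Z_{ij}|\le\pi_jt_*$. By
induction, $|(Z^p)_{ij}|\le\pi_jt_*^p$ for $p\ge1$. Multiplication by $zI+L$
now verifies the convergent expansion
\[
(zI+L)^{-1}=\frac{\Pi}{z}+\sum_{p\ge0}(-z)^pZ^{p+1},
\]
and the $(i,j)$ entry of the sum has modulus at most $2\pi_jt_*$. Since
$G_a=(zI+L)^{-1}D_a$, the first formula follows. The second is its counterpart
for $G_b^T$.
\end{proof}

To combine the two ranges, define for $w=(x,s)$
\[
\nout{w}:=\osc(x)+\eta\|D_bs\|_1,\qquad
\nin{w}:=\|D_a^{-1}x\|_\infty+\eta\|x+s\|_1 .
\]

\begin{lem}\label{lem:key}
For every $z$ with $|1+z|\ge1$ and every $w\in\mathcal Z$,
\[
\nout{w}\le\Phi(z)\,\nin{(zI-A)w},\qquad
\Phi(z):=500\,\kappa^4\tau_{m(z)}^6 .
\]
\end{lem}

\begin{proof}
We may assume $z\ne0$, since $\Phi$ is constant near zero and the case $z=0$
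follows by letting $z\downarrow0$. Write $w=(x,s)$ and $(zI-A)w=(x',s')$. Put
\[
y=\eta D_bs,\quad u=D_a^{-1}x',\quad v=\eta(x'+s'),\quad
\Theta=\diag(\eta_i/\eta),\quad U=\|u\|_\infty+\|v\|_1 .
\]
Then $\one^Tv=0$, and we must show that $\osc(x)+\|y\|_1\le\Phi(z)U$. The
equations $x'=zx+Lx-Es$ and $x'+s'=z(x+s)+Ks$ become
\begin{equation}\label{eq:loop}
x=G_a(\Theta y+u),\qquad y=G_bv-H(\Theta y+u).
\end{equation}

Case 1: $|z|\ge1/(2t_*)$. Let $\phi=9\kappa^2\tau_{m(z)}^3$.
Lemma~\ref{lem:outer} gives
$\|y\|_1\le\phi\|v\|_1+\frac12(\|y\|_1+\|u\|_\infty)$. It follows that
$\|y\|_1+\|u\|_\infty\le2\phi U$, and then $\|x\|_\infty\le2\phi^2U$. Thus
$\osc(x)+\|y\|_1\le6\phi^2U\le\Phi(z)U$.

Case 2: $|z|<1/(2t_*)$. Here $m(z)=n$. Set $c=\eta n/(\alpha\beta)$.
Multiplying the formulas of Lemma~\ref{lem:inner}, we obtain
\[
H=\frac cz\,\mu\nu^T+F,\qquad |F_{ij}|\le6ct_*\mu_i\nu_j .
\]
By (\ref{eq:kac}) and (\ref{eq:crit}),
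$ct_*\le\eta\kappa nh_nT^3\le\eta\Gamma\le1/500$.

We use the norm $\|y\|_\mu:=\max_i|y_i|/\mu_i$, which dominates $\|y\|_1$. Let
$Y=\|y\|_\mu+U$, so that $\|\Theta y+u\|_\infty\le Y$, and let
$g=G_bv-F(\Theta y+u)$. The pole of $G_b$ does not contribute to $G_bv$,
because $\one^Tv=0$. Hence
\begin{equation}\label{eq:g}
\|g\|_\mu\le2\kappa T^2U+\tfrac{6}{500}Y .
\end{equation}
Let $\theta=\nu^T\Theta\mu$. One diagonal entry of $\Theta$ equals $1$, so
$\theta\ge T^{-2}$. Since $|z|\le1$, (\ref{eq:region}) gives
$2\operatorname{Re}z\ge-|z|$, and therefore
\[
|z+c\theta|^2\ge|z|^2-|z|c\theta+(c\theta)^2\ge(c\theta/2)^2 .
\]
The second equation in (\ref{eq:loop}) reads
$y=g-(c/z)\mu\nu^T(\Theta y+u)$. Solving for the scalar $\nu^T(\Theta y+u)$
gives
\[
y=g-\frac{c}{z+c\theta}\,\mu\,\nu^T(\Theta g+u).
\]
As $|\nu^T\Theta g|\le\theta\|g\|_\mu$, we get
$\|y\|_\mu\le3\|g\|_\mu+2T^2U$. Together with (\ref{eq:g}), this yields
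$Y\le(8\kappa T^2+1)U+\frac{18}{500}Y$. Since $T\ge2$, it follows that
$Y\le9\kappa T^2U$.

Finally, the pole of $G_a$ contributes only a multiple of $\one$ to $x$. So
$\osc(x)\le4(t_*/\alpha)Y\le36\kappa^2T^4U$. Altogether
$\osc(x)+\|y\|_1\le45\kappa^2T^4U\le\Phi(z)U$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
For $w=(x,s)\in\mathcal Z$, the relation $\one^Tx=-\one^Ts$ gives
$\|x\|_\infty\le\osc(x)+\|s\|_1$. Also $2n\eta\underline h\le2\eta\Gamma\le1$.
Hence
\[
\|w\|_\infty\le\frac{\nout{w}}{\eta\underline h},\qquad
\nin{w}\le\frac{2\|w\|_\infty}{\underline h}.
\]
Let $M$ be the restriction of $I+A$ to $\mathcal Z$. By Lemma~\ref{lem:key},
$\lambda I-M$ is invertible for $|\lambda|\ge1$, and its inverse has norm at
most $C/2$. By the Neumann series, the inverse exists and has norm at most $C$
for $|\lambda|\ge1-1/C$. Now (\ref{eq:rate}) follows from
\[
M^k=\frac1{2\pi\iota}\oint_{|\lambda|=1-1/C}
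\lambda^k(\lambda I-M)^{-1}\,d\lambda . \qedhere
\]
\end{proof}

\section{Local Tuning in Asynchronous Networks}\label{sec:async}

\subsection{Algorithm Description}

For Problem 2, agent $i$ chooses its level to satisfy (\ref{eq:level}) and
also
\begin{equation}\label{eq:levelrate}
\ell_i\ge1/r_{ji}\ \ (j\in\mathcal N_i^+),\qquad
\ell_i\ge1/r_{ij}\ \ (j\in\mathcal N_i^-).
\end{equation}
For clocks of unit rate this adds no restriction. The weights are again given
by (\ref{eq:rule}). When the edge $(j,i)$ is activated, the update is
\begin{equation}\label{eq:gossip}
\begin{aligned}
x_i(k+1)&=x_i(k)+\frac{a_{ij}}{r_{ji}}
          \big(x_j(k)-x_i(k)+\eta_ih_is_i(k)\big),\\
s_i(k+1)&=s_i(k)+\frac{b_{ji}}{r_{ji}}s_j(k)-\big(x_i(k+1)-x_i(k)\big),\\
s_j(k+1)&=\Big(1-\frac{b_{ji}}{r_{ji}}\Big)s_j(k),
\end{aligned}
\end{equation}
and all other variables are unchanged. Both $a_{ij}/r_{ji}$ and
$b_{ji}/r_{ji}$ lie in $(0,1)$. Besides having agent-dependent gains, this
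differs from the gossip algorithm of \cite{CI12} in that the sender forwards a
fraction of its surplus, whereas in \cite{CI12} it forwards all of it.

\subsection{Convergence Result}

\begin{thm}\label{thm:gossip}
Let agents with distinct identifiers follow (\ref{eq:level}), (\ref{eq:rule}),
and (\ref{eq:levelrate}), and suppose that $\eta=\max_i\eta_i>0$. If
$\mathcal G$ is strongly connected, then algorithm (\ref{eq:gossip}) achieves
average consensus in mean square, at a geometric rate, and almost surely.
Otherwise it achieves neither.
\end{thm}

The second assertion follows from the initial condition used in the necessity
part of Theorem~\ref{thm:sync}. Assume from now on that $\mathcal G$ is
strongly connected, and number the agents as before. Then (\ref{eq:sum}) and
Lemma~\ref{lem:key} apply. In particular, the eigenvalues of $A$ on
$\mathcal Z$ have negative real parts. All inverses below are taken on
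$\mathcal Z$. The next lemma bounds the energy of the response to a single
activation.

\begin{lem}\label{lem:energy}
Let $w\in\mathcal Z$ satisfy $\nin{w}\le2$ and $\nout{w}\le2h_p$ for some
$p\in\mathcal V$. Then
\[
\frac1{2\pi}\int_{-\infty}^\infty\nout{(\iota\omega I-A)^{-1}w}^2\,d\omega
\le3\cdot10^6\,\kappa^8\sum_{l\ge p}h_l\tau_l^{12}.
\]
\end{lem}

\begin{proof}
With $w=(x,s)$ and $y=\eta D_bs$, we have
\[
\nin{Aw}=\|(P-I)x+\Theta y\|_\infty+\|(I-Q^T)y\|_1\le3\nout{w}.
\]
Apply Lemma~\ref{lem:key} once directly and once through the identity
$(zI-A)^{-1}w=z^{-1}(w+(zI-A)^{-1}Aw)$. Since $\Phi\ge1$, this gives
\[
\nout{(\iota\omega I-A)^{-1}w}\le\Phi(\iota\omega)\min\{2,\,8h_p/|\omega|\}.
\]
The square of the minimum has integral $32h_p$ over $(0,\infty)$, and integral
at most $12h_l$ over $(0,3h_l)$. Moreover,
\[
\tau_{m(\iota\omega)}^{12}\le\tau_p^{12}
+\sum_{l>p:\ |\omega|<3h_l}\tau_l^{12}.
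\]
The integral in the statement, with its factor $1/(2\pi)$, is thus at most
$(32/\pi)\,500^2\kappa^8\sum_{l\ge p}h_l\tau_l^{12}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gossip}]
For $w=(x,s)$ and $y=\eta D_bs$, put
$\psi_{ji}(w):=x_j-x_i+(\eta_i/\eta)y_i$. Activating $(j,i)$ multiplies the
error by $I+A_{ji}/r_{ji}$, where
\[
A_{ji}w=P_{ij}\,\psi_{ji}(w)\,u^i+Q_{ji}\,y_j\,v^{ji},\qquad
u^i:=h_i(f_i,-f_i),\qquad v^{ji}:=\eta^{-1}(0,f_i-f_j).
\]
Summing over the edges gives $\sum A_{ji}=A$. The vectors $u^i$ and $v^{ji}$
lie in $\mathcal Z$. They satisfy the hypotheses of Lemma~\ref{lem:energy} with
$p=i$ and $p=\min\{i,j\}$, respectively.

Let $\gamma_i:=24\cdot10^6\kappa^8\sum_{l\ge i}\ell_lh_l\tau_l^{12}$. By
(\ref{eq:sum}), $\sum_i\gamma_i\le1$. Define two quadratic forms on
$\mathcal Z$:
\[
q(w):=\sum_{(j,i)\in\mathcal E}\gamma_iP_{ij}|\psi_{ji}(w)|^2+\|y\|_2^2,\qquad
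V(w):=\int_0^\infty q\big(\exp(tA)w\big)\,dt .
\]
If $q(w)=0$, then $s=0$ and $x$ is constant, and $w\in\mathcal Z$ forces
$w=0$. So $q$ and $V$ are positive definite. Also $q(w)\le2\nout{w}^2$. By
Plancherel's theorem, every $w$ as in Lemma~\ref{lem:energy} therefore has
$V(w)\le\gamma_p/(4\ell_p)$. In view of (\ref{eq:levelrate}),
\[
V(u^i)/r_{ji}\le\gamma_i/4,\qquad V(v^{ji})/r_{ji}\le1/4 .
\]
Using $V(w+w')\le2V(w)+2V(w')$, we obtain
\begin{equation}\label{eq:noise}
\sum_{(j,i)\in\mathcal E}\frac{V(A_{ji}w)}{r_{ji}}
\le\frac12\sum_{(j,i)\in\mathcal E}
\Big(\gamma_iP_{ij}^2|\psi_{ji}(w)|^2+Q_{ji}^2|y_j|^2\Big)\le\frac12q(w).
\end{equation}

Now let $w$ be real, and let $B$ be the symmetric bilinear form of $V$. The
definition of $V$ gives $2B(w,Aw)=-q(w)$. Hence, by (\ref{eq:noise}),
\begin{align*}
\mathbb E\big[V(e(k+1))\mid e(k)=w\big]
&=V(w)+\frac1r\Big(2B(w,Aw)
  +\sum_{(j,i)\in\mathcal E}\frac{V(A_{ji}w)}{r_{ji}}\Big)\\
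&\le V(w)-\frac{q(w)}{2r}.
\end{align*}
Positive definite forms on a finite-dimensional space are comparable, so
$\mathbb E\|e(k)\|_2^2$ tends to zero geometrically. Then
$\sum_k\|e(k)\|_2^2$ has finite expectation, which implies $e(k)\to0$ almost
surely.
\end{proof}

\section{Special Topologies}\label{sec:special}

We return to algorithm (\ref{eq:alg}) and examine three families of digraphs.
The first admits a milder rule. The second explains why the gains differ from
agent to agent, and the third explains the order of the constant in
Theorem~\ref{thm:sync}.

\subsection{Eulerian Digraphs}

A strongly connected digraph is \emph{Eulerian} if the in-degree and
out-degree agree at every node. Connected undirected graphs and directed
cycles are examples.

\begin{prop}\label{prop:euler}
Let $\mathcal G$ be Eulerian. Use (\ref{eq:rule}) with equal proportions and
$\eta_i=1$, but with $h_i:=10^{-8}\,\id_i^{-21}$. Then (\ref{eq:rate}) holds
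with $C=O(N^{60})$, where $N=\max_i\id_i$ and the implied constant is
absolute.
\end{prop}

\begin{proof}
Consider the $Q$-walk; the $P$-walk is treated by reversing the edges. Let
$\mathcal U\subsetneq\mathcal V$ have at most $m$ nodes, and let
$i\in\mathcal U$ have out-degree $d$. Let $p$ be the probability that the walk
from $i$ leaves $\mathcal U$ before returning to $i$. If $d>2m$, then
$p\ge1/2$.

Otherwise let $g_l$ be the probability that the walk from $l$ visits $i$
before $\mathcal V\setminus\mathcal U$. This vector equals $1$ at $i$, vanishes
outside $\mathcal U$, and is harmonic at the other nodes. By the equality of
degrees,
\[
dp=\sum_{(l,j)\in\mathcal E}g_l(g_l-g_j)
=\frac12\sum_{(l,j)\in\mathcal E}(g_l-g_j)^2\ge\frac1{2m}.
\]
The last step is the Cauchy--Schwarz inequality along a shortest path from $i$
out of $\mathcal U$.

In both cases $p\ge1/(4m^2)$. Each node of $\mathcal U$ is thus visited at most
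$4m^2$ times on average before the exit, and $\tau_m\le5m^3$. Since
$\id_i\ge i$ in our numbering,
$\Gamma\le\kappa^45^610^{-8}\sum_ii^{-2}<1/500$. Proposition~\ref{prop:crit}
applies with $T\le5N^3$ and $\underline h=10^{-8}N^{-21}$.
\end{proof}

\subsection{Cyclic Digraphs}

On a directed cycle, agent $i$ is described by the three numbers $a_i$, $b_i$,
and $\epsilon_i$.

\begin{prop}\label{prop:cycle}
Let $n\ge10$ agents have fixed parameters $a_i,b_i\in(0,1)$ and
$\epsilon_i\ge30/n$. They can be arranged on a directed cycle so that algorithm
(\ref{eq:alg}) has an unbounded trajectory with $s(0)=0$.
\end{prop}

Thus, if the weights of an agent depend only on its identifier and degrees,
every common gain $\epsilon>0$ fails on some cycle.

\begin{proof}
Put $\alpha_i=1/a_i$, $\beta_i=1/b_i$, and $\eta_i=\epsilon_i\alpha_i\beta_i$.
For a given arrangement, number the agents along the cycle, so that $P=Q^T$ is
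the cyclic shift. In $zI-A$, add the first block row to the second. Then
multiply the first block row by $D_a^{-1}$ and the second block column by
$D_b^{-1}$. Grouping the variables by agent gives a block cyclic matrix, with
blocks $-I$ in positions $(i,i-1)$ and diagonal blocks
\[
W_i=\begin{bmatrix}1+z\alpha_i&-\eta_i\\ z&1+z\beta_i\end{bmatrix}.
\]
Hence $\det(zI-A)$ is a positive multiple of
\[
\chi(z):=\det(W_1\cdots W_n-I)
=\prod_i\det W_i-\operatorname{tr}(W_1\cdots W_n)+1 ,
\]
where $\det W_i=1+z(\alpha_i+\beta_i+\eta_i)+z^2\alpha_i\beta_i$.

Let $m_{ij}$ be the number of nodes strictly between $i$ and $j$, going forward
from $i$. Expand the trace according to whether a term uses zero, one, or two
pairs of off-diagonal entries. Its $z^2$ coefficient is
\[
\sum_{i<j}(\alpha_i\alpha_j+\beta_i\beta_j)
-\sum_{i\ne j}\eta_i(m_{ij}\alpha_j+m_{ji}\beta_j)
+\sum_{i<j}\eta_i\eta_jm_{ij}m_{ji}.
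\]
The $z^2$ coefficient of $\chi$ is therefore
\[
c_2=\sum_{i,j}\alpha_i\beta_j
+\sum_{i\ne j}\eta_i\big((1+m_{ij})\alpha_j+(1+m_{ji})\beta_j\big)
+\sum_{i<j}\eta_i\eta_j(1-m_{ij}m_{ji}).
\]

Now arrange the agents uniformly at random. For two given agents, $m_{ij}$ is
uniform on $\{0,\ldots,n-2\}$ and $m_{ji}=n-2-m_{ij}$. So
$\mathbb E[1+m_{ij}]=n/2$ and $\mathbb E[1-m_{ij}m_{ji}]=-n(n-5)/6$. Each of
$1$, $\alpha_i$, $\beta_i$, and $\alpha_i\beta_i$ is at most $n\eta_i/30$. It
follows that, for $n\ge10$,
\[
\mathbb E\,c_2\le
\Big(\frac{2n^2}{900}+\frac{n^2}{30}-\frac{n(n-5)}{12}\Big)
\sum_{i\ne j}\eta_i\eta_j<0 .
\]
Fix an arrangement with $c_2<0$. A real monic polynomial whose roots all have
nonpositive real parts has nonnegative coefficients. Hence $A$ has an
eigenvalue $z$ with $\operatorname{Re}z>0$.

Let $(\xi,\zeta)$ be a corresponding left eigenvector. If $\xi=0$, then
$\zeta^TL=0$, so $\zeta$ may be taken positive, and $-\zeta^T(K+E)=z\zeta^T$.
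Multiplying by a positive null vector of $K$ gives $z<0$, a contradiction. So
some real $x(0)$ has $\xi^Tx(0)\ne0$. For this initial state,
$\xi^Tx(k)+\zeta^Ts(k)=(1+z)^k\xi^Tx(0)$ is unbounded.
\end{proof}

\subsection{Ladder Digraphs}

With identifiers $1,\ldots,n$, the rule of Example~\ref{ex:even} satisfies
\[
\sum_{k\ge0}\|e(k)\|_\infty\le(n+1)^{240n}\,\|e(0)\|_\infty
\]
on every strongly connected digraph, by Theorem~\ref{thm:sync}. The next result
shows that the order $n^{\Theta(n)}$ cannot be avoided when surplus is divided
by a local rule. Digraphs on which the simple random walk has factorially
small stationary probabilities are well known \cite{ACP16}. We add a random
assignment of identifiers in order to handle arbitrary local proportions.

\begin{prop}\label{prop:lower}
Let $n\ge8$. Suppose that the sending proportions of each agent are determined
by $n$, its identifier, and the sets of identifiers of its in-neighbors and of
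its out-neighbors. Then there are a strongly connected digraph with
identifiers $1,\ldots,n$ and an initial state with $\|e(0)\|_\infty=1$ such that
algorithm (\ref{eq:alg}) has
\[
\sum_{k\ge0}\|e(k)\|_\infty\ge\tfrac12\big(\lfloor n/2\rfloor-3\big)!
\]
for all totals $b_i$, all updating weights, and all gains.
\end{prop}

\begin{proof}
A \emph{ladder} on nodes $u_1,\ldots,u_m$ has the edges $(u_p,u_{p+1})$ for
$p<m$, and the edges $(u_p,u_l)$ for $3\le p<m$ and $l\le p-2$. Take two
ladders $u$ and $u'$, of sizes $m=\lfloor n/2\rfloor$ and $n-m$. Add an edge
from the last node of each to the first node of the other. The resulting
digraph is strongly connected.

Let $g$ give the probability that the $Q$-walk visits $u_1'$ before $u_1$, and
write $g_p$ for its value at $u_p$. Then $0=g_1\le g_2\le\cdots\le g_m=1$,
since the walk from $u_p$ must pass through $u_{p+1}$ to reach $u'_1$. For
$3\le p<m$, let $\varphi_p$ be the probability of the step from $u_p$ to
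$u_{p+1}$. Harmonicity at $u_p$ gives
\[
\varphi_p(g_{p+1}-g_p)\ge(1-\varphi_p)(g_p-g_{p-2}).
\]
Use $g_3-g_1\ge g_2$ for $p=3$, and $g_p-g_{p-2}\ge g_p-g_{p-1}$ for $p>3$.
Since $g_m-g_{m-1}\le1$, we obtain
\begin{equation}\label{eq:odds}
g_2\le\prod_{p=3}^{m-1}\frac{\varphi_p}{1-\varphi_p}.
\end{equation}

Assign the identifiers $1,\ldots,m$ to the first ladder uniformly at random.
For $3\le p<m$, the in-neighbors and out-neighbors of $u_p$ are disjoint
subsets of this ladder. Condition on the data that determine the proportions
$q_1,\ldots,q_{p-1}$ of $u_p$. Then $\varphi_p$ is equally likely to be any one
of them. The arithmetic-geometric mean inequality, applied to
$1-q_j=\sum_{l\ne j}q_l$, gives
$\prod_j(1-q_j)\ge(p-2)^{p-1}\prod_jq_j$. Hence
\[
\mathbb E\log\frac{\varphi_p}{1-\varphi_p}\le-\log(p-2).
\]
So for some assignment the product in (\ref{eq:odds}) is at most $1/(m-3)!$.
This product depends only on the identifiers in the first ladder. We may
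therefore arrange the remaining identifiers in the same way, so that
$1-g(u'_2)\le1/(m-3)!$ as well. The vector $(I-Q)g$ vanishes except at $u_1$
and $u_1'$, where it equals $-g_2$ and $1-g(u'_2)$. Thus
$\|(I-Q)g\|_1\le2/(m-3)!$.

Take $x(0)=f_{u_1'}-f_{u_1}$, so that $x_a=0$. We may assume
$\sum_k\|e(k)\|_\infty<\infty$. At step $k$ the vector $x+s$ changes by
$-Ks(k)$, and it tends to zero. Since $b_i<1$,
\[
1=g^Tx(0)=\sum_{k\ge0}\big((I-Q)g\big)^TD_bs(k)
\le\frac{2}{(m-3)!}\sum_{k\ge0}\|e(k)\|_\infty . \qedhere
\]
\end{proof}

\begin{rem}
Proposition~\ref{prop:lower} concerns the worst case only. Rule
(\ref{eq:rule}) slows the agents down on well-connected digraphs too, and there
a gain chosen with knowledge of the network can be far more efficient.
\end{rem}

\section{Conclusions}\label{sec:concl}

For agents with distinct identifiers, linear surplus-based averaging needs no
global tuning. One explicit local rule makes the synchronous algorithm
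converge on all strongly connected digraphs. With the rates of incident edges
taken into account, it does the same for a gossip algorithm with partial
surplus transfer. In the synchronous case, a common gain cannot achieve this
when weights depend only on an agent's identifier and degrees, and local
division of the surplus forces a worst-case accumulated error of
$n^{\Omega(n)}$.

Three questions remain open. The first is the best constant in that exponent.
The second is whether a single local rule can converge on all strongly
connected digraphs and also be polynomially fast on the well-connected ones.
The third is whether a similar rule exists for switching topologies or for
networks with delays, which our analysis does not cover.

\end{document}
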